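# Using experts for predicting continuous outcomes that are never revealed

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kivinen and Warmuth showed that the loss bounds for combining $N$ experts on binary outcomes extend to continuous outcomes. We ask what remains when the outcome is continuous but the feedback is binary: the learner is told only whether its prediction was too low. For deterministic learners we determine exactly which bounds of the form $C\cdot(\text{loss of the best expert})+a\ln N$ are attainable. The infimum of $C$ is 1 for the absolute loss, 2 for the square loss, and infinite for the relative entropy loss. For the absolute loss, hiding the outcome multiplies the leading term of the deterministic regret by exactly $\sqrt2$. Our main result is that randomization removes this cost. For every learning rate $\eta\le1/5$, a randomized learner that sees only the comparisons attains the bound of the Vee Algorithm, up to an arbitrarily small additive constant.

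## 1 Introduction

At each trial a learner receives predictions in $[0,1]$ from $N$ experts and must predict an outcome in $[0,1]$. For the square, relative entropy and absolute losses, Kivinen and Warmuth [1] proved that the bounds known for binary outcomes hold in this setting as well. For the absolute loss they designed the Vee Algorithm, which guarantees

$$\mathrm{Loss}\le\frac{\ln N+\eta\,\mathrm{Loss}_i}{2\ln\frac{2}{1+e^{-\eta}}}\tag{1.1}$$

for every expert $i$, where $\eta>0$ is the learning rate. This trade-off is optimal [3]. If some expert is known to have loss at most $K$, tuning $\eta$ gives $K+\sqrt{K\ln N}+\frac12\log_2N$, and the coefficient of the square root cannot be lowered [4].

Passing to continuous outcomes gives the adversary more choices, but it also gives the learner a real number of feedback in place of one bit. We ask whether the learner needs that number. Our learner is told only whether the outcome exceeded its own prediction. It never sees its own loss or those of the experts. It can learn more about the outcomes by varying its predictions, but it is charged for doing so.

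The square and relative entropy losses, which required no new algorithm in [1], are badly affected. A deterministic learner cannot guarantee a loss ratio of 2 for the first, or any finite ratio for the second. Even with randomization, the regret over $\ell$ trials has order $\sqrt{\ell\ln N}$.

The absolute loss behaves differently. The best deterministic bound is (1.1) with the denominator replaced by $2\ln(2-e^{-\eta/2})$, and the best leading regret term is $\sqrt{2K\ln N}$. A randomized learner attains (1.1) itself for all $\eta\le1/5$, and attains

$$K+\sqrt{K\ln N}+\ln N$$

for every known $K$. Both bounds hold in expectation, up to an arbitrarily small additive constant. We do not know whether (1.1) is attainable for all $\eta$.

Comparison feedback is studied under the name of contextual search. Liu, Paes Leme and Schneider [5] treat hypothesis classes that contain the target. Paes Leme, Podimata and Schneider [6] allow adversarial deviations from a linear target. Sakaue [7] proves small-loss bounds under subgradient feedback that are optimal up to constant factors on many domains. For the related censored newsvendor problem, Lugosi, Markakis and Neu [8] show that censoring costs at most logarithmic factors. In our model the feedback is a subgradient of the absolute loss, so the second-order bounds of [9], applied to the linearized loss, give $K+O(\sqrt{K\ln N}+\ln N)$. These results do not determine the constants. Theorem 6 shows that no deterministic method can reach our randomized bound.

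The main step is an inequality that relates absolute error to the mutual information carried by one comparison (Lemma 12). We turn it into an algorithm by the exploration-by-optimisation method of Lattimore and Szepesvári [10] and Lattimore and György [11], which builds on the analysis of Russo and Van Roy [12].

## 2 Basic notions

At trial $t=1,\dots,\ell$ the learner receives $\mathbf x_t\in[0,1]^N$ and predicts $\hat y_t\in[0,1]$. It then receives the *answer* $b_t$, which is 1 if $y_t>\hat y_t$ and 0 otherwise. The inputs and the outcomes $y_t\in[0,1]$ are arbitrary, but do not depend on the learner's random choices. Write $\mathrm{Loss}=\sum_tL(y_t,\hat y_t)$ and $\mathrm{Loss}_i=\sum_tL(y_t,x_{t,i})$. The *regret* is $\mathrm{Loss}-\min_i\mathrm{Loss}_i$.

We assume that $L(y,y)=0$, that $L(y,z)>0$ for $z\ne y$, and that $L(y,\cdot)$ is nonincreasing on $[0,y]$ and nondecreasing on $[y,1]$. We also assume that $L$ is finite and continuous on $[0,1]\times(0,1)$. Our examples are

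$$L_{\rm abs}=|y-z|,\qquad L_{\rm sq}=(y-z)^2,\qquad L_{\rm ent}=y\ln\frac yz+(1-y)\ln\frac{1-y}{1-z}.$$

Adapting Vovk's formulation [3], we call a pair $(C,a)$ with $C\ge1$ and $a>0$ *attainable* if for every $N$ and every $\delta>0$ some learner satisfies

$$\mathbb E\,\mathrm{Loss}\le C\,\mathrm{Loss}_i+a\ln N+\delta\tag{2.1}$$

for all sequences and all $i$. Putting $\eta=C/a$, we see that the pairs implied by (1.1) are those with

$$e^{1/(2a)}\,(1+e^{-C/a})\le2.\tag{2.2}$$

Let $H$ be the binary entropy in nats, and let $\varphi(g)=\ln2-H(\frac12-g)$ for $0\le g\le\frac12$. Since $\varphi(0)=\varphi'(0)=0$ and $\varphi''\ge\varphi''(0)=4$, the function $\varphi$ is increasing and

$$\varphi(g)\ge2g^2,\qquad\varphi(u+g)-\varphi(u)\ge\varphi(g)+4ug.\tag{2.3}$$

## 3 Framework for analysis

Against a deterministic learner, an adversary can give the answers first and choose consistent outcomes at the end. It can therefore choose them to suit any one expert. Fix $(C,a)$. If the learner predicts $\theta$ and an expert predicts $x$, the relevant quantities after the two answers are

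$$R_1(\theta,x)=\max_{y\ge\theta}\bigl(L(y,\theta)-CL(y,x)\bigr),\qquad R_0(\theta,x)=\max_{y\le\theta}\bigl(L(y,\theta)-CL(y,x)\bigr).$$

Both vanish when $x=\theta$. Otherwise let $b=1$ if $x>\theta$ and $b=0$ if $x<\theta$. Taking $y=x$ shows that $R_b>0$, and monotonicity of $L(y,\cdot)$ shows that $R_{1-b}\le0$. Define

$$G(\theta,x)=e^{R_b(\theta,x)/a}-1>0,\qquad D(\theta,x)=1-e^{R_{1-b}(\theta,x)/a}\ge0.$$

The condition that takes the place of the realizability condition of [1] is

$$G(\theta,x)\,G(\theta,x')\le D(\theta,x)\,D(\theta,x')\qquad\text{for all }0<x<\theta<x'<1.\tag{3.1}$$

## 4 Deterministic prediction algorithm

**Algorithm 1. (The Balance Algorithm)** Let $L$ be finite and continuous on $[0,1]^2$.

**Initialization:** Set $w_{1,i}=1$ for all $i$.

**Prediction:** Let $\Phi_b(\theta)=\sum_iw_{t,i}e^{R_b(\theta,x_{t,i})/a}$. Predict with any $\hat y_t$ such that $\Phi_0(\hat y_t)=\Phi_1(\hat y_t)$.

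**Update:** Set $w_{t+1,i}=w_{t,i}\,e^{R_{b_t}(\hat y_t,x_{t,i})/a}$.

Let $W_t=\sum_iw_{t,i}$. The prediction exists because $\Phi_0$ and $\Phi_1$ are continuous, $\Phi_0(0)\le W_t\le\Phi_1(0)$, and $\Phi_1(1)\le W_t\le\Phi_0(1)$.

**Theorem 2.** *If $(C,a)$ is attainable by deterministic learners, then (3.1) holds. Conversely, if (3.1) holds and $L$ is finite and continuous on $[0,1]^2$, then the Balance Algorithm satisfies (2.1) with $\delta=0$.*

**Proof.** We begin with the converse. By continuity, (3.1) extends to $x=0$ and $x'=1$. Suppose that $W_{t+1}>W_t$, and write $\theta=\hat y_t$. Then both $\Phi_b(\theta)$ exceed $W_t$. Omitting the index $t$, this means

$$\sum_{x_i>\theta}w_iG(\theta,x_i)>\sum_{x_i<\theta}w_iD(\theta,x_i),\qquad\sum_{x_i<\theta}w_iG(\theta,x_i)>\sum_{x_i>\theta}w_iD(\theta,x_i).$$

The product of these inequalities contradicts (3.1). Hence $W_{\ell+1}\le N$, and

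$$\mathrm{Loss}-C\,\mathrm{Loss}_i\le a\ln w_{\ell+1,i}\le a\ln N.$$

Now suppose that (3.1) fails at $x<\theta<x'$. Choose $v\in(0,1)$ with $vG(\theta,x')>(1-v)D(\theta,x)$ and $(1-v)G(\theta,x)>vD(\theta,x')$. By continuity there are outcomes $y_{0,z}<\theta<y_{1,z}$ for $z\in\{x,x'\}$, and a number $\gamma>0$, such that $r_{b,z}=L(y_{b,z},\theta)-CL(y_{b,z},z)$ satisfies

$$(1-v')e^{r_{b,x}/a}+v'e^{r_{b,x'}/a}\ge1+\gamma\qquad\text{for }b\in\{0,1\},\ |v'-v|\le\gamma.\tag{4.1}$$

Assume that a deterministic learner satisfies (2.1) with $\delta=1$. The adversary keeps a weight for each expert, initially 1. While no expert has more than a fraction $\gamma$ of the total weight, it plays a trial as follows. It assigns the predictions $x$ and $x'$ so that the fraction of weight on $x'$ is within $\gamma$ of $v$. It answers $b=1$ if $\hat y\le\theta$ and $b=0$ otherwise. It then multiplies the weight of each expert that predicted $z$ by $e^{r_{b,z}/a}$.

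For each $i$, the outcomes $y_{b_t,x_{t,i}}$ produce exactly these answers. Since $\theta$ lies between the prediction and the outcome, the learner loses at least as much as it would by predicting $\theta$. So (2.1) bounds every weight by $Ne^{1/a}$.

After $t$ trials the total weight is at least $N(1+\gamma)^t$, by (4.1). With $\rho=\max_{b,z} r_{b,z}/a$, the largest fraction held by one expert is therefore at most

$$\min\{e^{\rho t}/N,\ e^{1/a}(1+\gamma)^{-t}\}.$$

For large $N$ this is below $\gamma$ for all $t$, so the play never stops. But it tends to 0 as $t\to\infty$, while the largest fraction is at least $1/N$. This is a contradiction. □

The same adversary shows that (2.2) is necessary for the absolute loss even when outcomes are revealed, as is known from [3]. If (2.2) fails, then (4.1) holds with $x=0$, $x'=1$, $\theta=v=\frac12$ and $y_{b,z}=b$, and these outcomes do not depend on the expert. This covers randomized learners too: a learner that sees past outcomes can replace a random prediction by its mean without increasing the expected loss.

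**Example 3.** For the absolute loss, with $d=|x-\theta|$, we have $G=e^{d/a}-1$ and $D=1-e^{-Cd/a}$. Let $\psi(d)=\ln(G/D)$ and $z=d/(2a)$. Then

$$\psi''(d)=d^{-2}\left[\Bigl(\frac{Cz}{\sinh Cz}\Bigr)^2-\Bigl(\frac z{\sinh z}\Bigr)^2\right]\le0.$$

As $\psi$ is concave on $(0,\infty)$ and tends to infinity, it is increasing. So the maximum of $\psi(d)+\psi(d')$ over $d+d'\le1$ is $2\psi(\frac12)$. Thus $(C,a)$ is deterministically attainable if and only if $e^{1/(2a)}+e^{-C/(2a)}\le2$. The optimal bounds are

$$\mathrm{Loss}\le\frac{\ln N+\eta\,\mathrm{Loss}_i}{2\ln(2-e^{-\eta/2})}.\tag{4.2}$$

Differentiation gives $2\ln(2-s)\ge1-s^2$ on $[0,1]$. Hence (4.2) is at least as good as the bound for the algorithm WMC [2], which has denominator $1-e^{-\eta}$ and sees the outcomes. If $\mathrm{Loss}_i\le K$, then taking $e^\eta=1+\sqrt{2\ln N/K}$ and using $\eta\le\sinh\eta$ gives $\mathrm{Loss}\le K+\sqrt{2K\ln N}+\ln N$. □

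**Example 4.** For the square loss and $C>1$ we have $D=1-e^{-Cd^2/a}$ and $G\le e^{Cd^2/((C-1)a)}-1$. Equality holds if the maximizer $y=\theta+C(x-\theta)/(C-1)$ lies in $[0,1]$.

If $C>2$, then $G\le D$ for all $d\le1$ once $a$ is large. If $C=2$, $\theta=\frac12$ and $d=\frac14$, then $G=e^{1/(8a)}-1>1-e^{-1/(8a)}=D$ on both sides of $\theta$. So some pair $(C,a)$ is deterministically attainable if and only if $C>2$. □

**Example 5.** For any loss we have $G\ge L(x,\theta)/a$ and $D\le CL(\theta,x)/a$. Thus (3.1) implies

$$\frac{L(x,\theta)}{L(\theta,x)}\cdot\frac{L(x',\theta)}{L(\theta,x')}\le C^2.$$

For the relative entropy loss take $x=\theta/2$ and $x'=\frac12$, and let $\theta\to0$. The first factor tends to $(1-\ln2)/(2\ln2-1)>0$ and the second to infinity. No pair is deterministically attainable. □

The factor $\sqrt2$ in Example 3 is necessary even for learners that know $K$. The proof splits the experts by their numbers of mistakes, as in [13].

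**Theorem 6.** *Let $0<\gamma<1$. For every sufficiently large $\rho$ the following holds for all sufficiently large $N$, with $K=\rho\ln N$. Every deterministic learner has absolute loss at least $K+(1-\gamma)\sqrt{2K\ln N}$ on some sequence on which an expert has loss at most $K$.*

**Proof.** Put $k=\lceil2K\rceil-1$, $s=\lceil(2-\gamma)\sqrt{2K\ln N}\rceil$ and $\ell=2k+s$. At each trial, group the experts by how often they have differed from the answer, and split each group as evenly as possible between the predictions 0 and 1. Answer 1 exactly when $\hat y_t\le\frac12$.

By induction, after $t$ trials at least $N\binom tj2^{-t}-t$ experts have differed exactly $j$ times. We have

$$\binom\ell k2^{-\ell}\ge\frac{e^{-\ell\varphi(s/(2\ell))}}{\ell+1}.$$

Here $s/(2\ell)=O(\rho^{-1/2})$, $\varphi(g)\sim2g^2$ as $g\to0$, and $s^2/(2\ell)\le(1+o(1))(1-\gamma/2)^2\ln N$. So for large $\rho$ and $N$ we get $\ell\varphi(s/(2\ell))\le(1-\gamma/2)\ln N$. Since $\ell=O(\ln N)$, some expert has differed exactly $k$ times at the end.

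Where this expert agreed with the answer, set $y_t=b_t$. Elsewhere put $y_t$ on the answered side of $\frac12$, close enough to $\frac12$ that the expert's total loss is at most $K$. This is possible because $k/2<K$. The learner loses at least $(\ell-k)/2\ge K-\frac12+(1-\gamma/2)\sqrt{2K\ln N}$. □

## 5 Randomized predictions

For the square and relative entropy losses, randomization makes the regret sublinear, but it does not restore the bounds of [1].

**Theorem 7.** *Let $N\ge2$ and $\ell\ge\log_2N$. For $L_{\rm sq}$ and $L_{\rm ent}$, the minimax expected regret over $\ell$ trials is $\Theta(\sqrt{\ell\ln N})$.*

**Proof.** For both losses, $L(y,z)$ differs from $yL(1,z)+(1-y)L(0,z)$ by a function of $y$ alone.

For the upper bound, let $z_t$ be the prediction of the Generic Algorithm of [1], whose regret on binary outcomes is at most $\ln N$ for either loss. With probability $1-\gamma$, predict $z_t$ and make no update. With probability $\gamma$, predict uniformly at random and update with the outcome $b_t$, which then has mean $y_t$. Taking expectations gives

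$$\gamma\,\mathbb E\sum_t\bigl(L(y_t,z_t)-L(y_t,x_{t,i})\bigr)\le\ln N$$

for every expert with finite loss. A uniform prediction has expected loss at most 1. So the expected regret is at most $\gamma\ell+(\ln N)/\gamma$, which is $2\sqrt{\ell\ln N}$ for the best $\gamma$.

For the lower bound, use $n=\lfloor\log_2N\rfloor$ blocks of $T=\lfloor\ell/n\rfloor$ trials. In any remaining trials let all experts predict the outcome. Put $\Delta=T^{-1/4}/16$. In each block draw a fair sign $\sigma$, and draw the outcomes independently from $0,\frac14,\frac34,1$ with respective probabilities

$$\tfrac14-2\sigma\Delta,\quad\tfrac14+2\sigma\Delta,\quad\tfrac14-2\sigma\Delta,\quad\tfrac14+2\sigma\Delta.$$

Their mean is $\mu=\frac12+\sigma\Delta$. Provide one expert for each sign vector, so that some expert predicts $\mu$ in every block. The expected excess loss of a prediction $\hat y$ over this expert is $L(\mu,\hat y)\ge(\hat y-\mu)^2$.

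A prediction in $[\frac14,\frac34)$ receives a fair bit under either sign. Any other prediction has excess loss at least $(3/16)^2$, and the two laws of its answer have relative entropy at most $(4\Delta)^2/(\frac18\cdot\frac78)\le150\Delta^2$.

If, under $\sigma=1$, the expected number of these other predictions in the block is at least $1/(300\Delta^2)$, the block costs $\Omega(\sqrt T)$. Otherwise the chain rule and Pinsker's inequality bound by $\frac12$ the total variation distance between the two laws of the learner's observations. At every trial we then have $\sigma(\hat y-\frac12)\le0$ with probability at least $\frac14$, so the block costs at least $T\Delta^2/4=\Omega(\sqrt T)$. Summing over the blocks completes the proof. □

## 6 The Probing Algorithm

From now on the loss is the absolute loss. The following algorithm chooses its prediction distribution and its update together. We write $[j>k]$ for 1 if $j>k$ and 0 otherwise.

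**Algorithm 8. (The Probing Algorithm)**

**Parameters:** a number $0<\delta\le1$, and a pair $(C,a)$ with $C>1$ that satisfies (2.2) and

$$a\ge1,\qquad a(C-1)\ln\frac{C+1}{C-1}\ge1.\tag{6.1}$$

**Initialization:** Set $v_{1,i}=1/N$ for all $i$.

**Prediction:** Let $n=\lceil(3+2C+2a)\,t(t+1)/\delta\rceil$. A *plan* consists of a probability vector $(p_1,\dots,p_n)$ and, for each $1\le k\le n$ and $b\in\{0,1\}$, a probability vector $\mathbf q^{k,b}\ge\mathbf v_t/n$ on the experts. Find a plan such that

$$\sum_{k=1}^np_k\left(\frac{|k-j|}n-a\ln\frac{q_i^{k,[j>k]}}{v_{t,i}}\right)-C\Bigl|x_{t,i}-\frac jn\Bigr|\le\frac{2+C+2a}n\tag{6.2}$$

for all $1\le i\le N$ and $1\le j\le n$. Draw $k$ with probability $p_k$ and predict $\hat y_t=k/n$.

**Update:** Set $\mathbf v_{t+1}=\mathbf q^{k,b_t}$.

Lemma 11 will show that finding the plan is a feasible convex program with $O(nN)$ variables and constraints. We first derive the loss bounds.

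**Theorem 9.** *The Probing Algorithm satisfies (2.1). Thus every pair that satisfies (2.2) and (6.1) is attainable.*

**Proof.** Divide $[0,1]$ into the cells $[0,\frac1n],(\frac1n,\frac2n],\dots,(\frac{n-1}n,1]$. If $y_t$ is in the $j$th cell, the answer to $k/n$ is $[j>k]$, and $|y_t-j/n|\le1/n$. So, conditionally on the earlier trials, (6.2) gives

$$\mathbb E|y_t-\hat y_t|\le C|y_t-x_{t,i}|+a\,\mathbb E\ln\frac{v_{t+1,i}}{v_{t,i}}+\frac\delta{t(t+1)}.$$

Sum over $t$ and use $v_{\ell+1,i}\le1$. □

**Corollary 10.** *Let $\delta>0$ and $N\ge2$.*

*(a) For every $0<\eta\le1/5$, a learner that sees only the answers has expected loss at most the right-hand side of (1.1) plus $\delta$.*

*(b) For every $K\ge0$, such a learner has expected loss at most $K+\sqrt{K\ln N}+\ln N+\delta$ on all sequences on which some expert has loss at most $K$.*

**Proof.** Let $\varepsilon=C-1$, $\eta=C/a$ and $\lambda=2\ln\cosh(\eta/2)$. Condition (2.2) says that $1/a\le\eta-\lambda$. We use $\eta^2/4-\eta^4/96\le\lambda\le\eta^2/4$.

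(a) The pair in (1.1) has $1/a=\eta-\lambda$. Hence $a\ge5$ and $1/C=1-\lambda/\eta\ge19/20$, so $0<\varepsilon\le1/19$. Moreover,

$$a\varepsilon=\frac{C^2\lambda}{\eta^2}\ge\frac{599}{2400}(1+\varepsilon)^2.$$

The function $(1+\varepsilon)^2\ln(1+2/\varepsilon)$ has negative derivative on $(0,1/19]$, because $\ln(1+2/\varepsilon)<1/(2\varepsilon)$ there. Its value at $1/19$ is $(20/19)^2\ln39>4.05>2400/599$. This proves (6.1).

(b) If $K\le\ln N$, use $(C,a)=(2,1)$, which satisfies (2.2) and (6.1). Otherwise take $\varepsilon=\frac12\sqrt{\ln N/K}$ and $a=1+1/(4\varepsilon)$, for which (2.1) gives the stated bound. We have $a\ge C^2/(4\varepsilon)$, that is, $1/a\le\eta-\eta^2/4$. So (2.2) holds.

With $z=1/\varepsilon$, the second condition in (6.1) reads $\ln(1+2z)-4z/(z+4)\ge0$. The left-hand side vanishes at 0, and its derivative has the sign of $z^2-8z+8$. At its only positive local minimum, $z=4+2\sqrt2$, it exceeds $2.68-2.53>0$. □

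The coefficient of $\mathrm{Loss}_i$ in (1.1) increases with $\eta$ and exceeds $21/20$ at $\eta=1/5$. Since (2.2) is necessary, it follows that *for $C\le21/20$ the attainable pairs are exactly the same whether or not the outcomes are revealed*.

It remains to show that the plan exists.

**Lemma 11.** *If $C>1$ and (2.2) and (6.1) hold, some plan satisfies (6.2).*

**Proof.** In the variables $p_k$ and $p_kq_i^{k,b}$ the plans form a polytope. The left-hand side of (6.2) is convex in these variables, since $(p,m)\mapsto p\ln(p/m)$ is convex. It is continuous because the logarithms are bounded. By the minimax theorem it suffices to find, for each distribution of a random pair $(Z,J)$ in place of $(i,j)$, a plan that satisfies (6.2) in expectation.

Given $(Z,J)$, let $Y$ be uniform on the $J$th cell, and put $X=x_{t,Z}$. Let $I(\theta)$ be the mutual information between $Z$ and the indicator of $Y>\theta$. Lemma 12 below gives a $\theta$ with $\mathbb E|Y-\theta|\le C\,\mathbb E|Y-X|+aI(\theta)$.

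Between consecutive multiples of $1/n$, the probabilities $\Pr(Y>\theta\mid Z)$ are affine in $\theta$, so $I$ is convex there. Also $I(0)=0$. Hence there is $1\le k\le n$ with $|k/n-\theta|\le1/n$ and $I(k/n)\ge I(\theta)$. It follows that

$$\mathbb E\frac{|k-J|}n\le C\,\mathbb E\Bigl|X-\frac Jn\Bigr|+aI(k/n)+\frac{2+C}n.$$

Let $B=[J>k]$. Take $p_k=1$ and $q_i^{k,b}=(1-\frac1n)\Pr(Z=i\mid B=b)+v_{t,i}/n$, setting the unused vectors to $\mathbf v_t$. Then

$$\mathbb E\ln\frac{q_Z^{k,B}}{v_{t,Z}}\ge\ln\Bigl(1-\frac1n\Bigr)+I(k/n)+\sum_i\Pr(Z=i)\ln\frac{\Pr(Z=i)}{v_{t,i}}\ge I(k/n)-\frac2n.$$

The last two displays give (6.2) in expectation. □

The final lemma is the heart of the argument. A comparison at the median of $Y$ is the cheapest one, but it may carry too little information. We move away from the median by a random amount, chosen so that the extra information pays for the extra loss.

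**Lemma 12.** *Assume $C>1$, (2.2) and (6.1). Let $Z$ take finitely many values, let $X\in[0,1]$ be a function of $Z$, and let $Y\in[0,1]$ have a density. Let $I(\theta)$ be the mutual information between $Z$ and the indicator of $Y>\theta$. Then some $\theta\in[0,1]$ satisfies*

$$\mathbb E|Y-\theta|\le C\,\mathbb E|Y-X|+aI(\theta).$$

**Proof.** Put $\varepsilon=C-1$ and

$$\kappa=\int_0^1\frac\varepsilon{\varepsilon+2r}\,dr=\frac\varepsilon2\ln\Bigl(1+\frac2\varepsilon\Bigr).$$

By (6.1), $2a\kappa\ge1$. The inequality $H(f)-\eta f\le\ln(1+e^{-\eta})$, with $\eta=C/a$ and $f=\frac12-g$, combines with (2.2) to give

$$a\varphi(g)\ge Cg-\varepsilon/2\qquad(0\le g\le\tfrac12).\tag{6.3}$$

*Reduction to one side of the median.* Let $Q_\theta=\Pr(Y>\theta\mid Z)$, and let $m$ be a median of $Y$. Define continuous functions of $\theta$ by

$$u=|\mathbb EQ_\theta-\tfrac12|,\qquad f=\mathbb E\min\{Q_\theta,1-Q_\theta\},\qquad g=\tfrac12-u-f\ge0,$$

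$$\omega=\tfrac12-u-Cf=Cg-\varepsilon/2+\varepsilon u.$$

Note that $\omega=g-\varepsilon f\le g$.

The distance between two points is the measure of the set of thresholds that separate them. Therefore $\mathbb E|Y-m|=\int_0^1(\frac12-u)$ and, since $X$ is a function of $Z$, $\mathbb E|Y-X|\ge\int_0^1f$. Put

$$h(\theta)=\mathbb E|Y-\theta|-\mathbb E|Y-m|=\Bigl|\int_m^\theta2u\Bigr|,\qquad M=\max_\theta\bigl(aI(\theta)-h(\theta)\bigr).$$

It suffices to prove $\int_0^1\omega\le M$. We show that $\int_m^1\omega\le(1-m)M$. Reflecting the interval then gives $\int_0^m\omega\le mM$.

Let $\omega^*$ be the maximum of $\omega$ on $[m,1]$, attained at $\theta^*$, and let $s=\omega^*-\omega\ge0$. Since $1-m\le1$,

$$\int_m^1\omega\le(1-m)\Bigl(\omega^*-\int_m^{\theta^*}s\Bigr).$$

So it is enough to prove

$$M\ge\omega^*-\int_m^{\theta^*}s.\tag{6.4}$$

*The information at one threshold.* On $[m,1]$ we have $g=\mathbb E\max\{2Q_\theta-1,0\}$. Hence $g$ and $\alpha=a\varphi(g)$ are nonincreasing there. Concavity of $H$ and (2.3) give

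$$aI=a\bigl(H(\mathbb EQ_\theta)-\mathbb EH(Q_\theta)\bigr)\ge a\bigl(H(\tfrac12-u)-H(f)\bigr)\ge\alpha+4aug.\tag{6.5}$$

If $\alpha(m)\ge\omega^*$, then $M\ge aI(m)\ge\omega^*$, and (6.4) holds. So assume that $\alpha<\omega^*$ throughout $[m,1]$.

On $[m,\theta^*]$ define $U=u+s/\varepsilon$, so that $\omega^*=Cg-\varepsilon/2+\varepsilon U$. By (6.3) and $\alpha<\omega^*$, we have $U>0$. Since $\omega^*\le g(\theta^*)\le g$, we also have $U\le\frac12-g$. We claim that

$$\alpha+4a\kappa gU\ge Cg-\varepsilon/2+\varepsilon U=\omega^*.\tag{6.6}$$

For fixed $g$, both sides of the inequality are affine in $U$, so it suffices to check the endpoints. At $U=0$ it is (6.3). At $U=\frac12-g$ the right-hand side is $g$, and the left-hand side is at least

$$2ag^2+2a\kappa g(1-2g)\ge2g^2+g(1-2g)=g.$$

This proves the claim. With $\xi=u/U$, inequalities (6.5) and (6.6) yield

$$aI-\omega^*\ge(\omega^*-\alpha)\Bigl(\frac\xi\kappa-1\Bigr)\qquad\text{on }[m,\theta^*].\tag{6.7}$$

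*The random threshold.* The function $\xi$ is continuous, with $\xi(m)=0$ and $\xi(\theta^*)=1$. For $r\in[0,1]$, let $\theta_r$ be the first point of $[m,\theta^*]$ at which $\xi=\varepsilon/(\varepsilon+2r)$.

Then $\theta_r$ is nonincreasing in $r$, and so are both factors on the right of (6.7) when evaluated at $\theta_r$. The second factor has integral 0 over $r$, by the definition of $\kappa$. Chebyshev's integral inequality for two nonincreasing functions now gives

$$\int_0^1aI(\theta_r)\,dr\ge\omega^*.$$

If $m\le\tau<\theta_r$, then $\xi(\tau)<\varepsilon/(\varepsilon+2r)$, which is equivalent to $2r\,u(\tau)<s(\tau)$. Writing $|\cdot|$ for Lebesgue measure, we obtain

$$\int_0^1h(\theta_r)\,dr=\int_m^{\theta^*}2u(\tau)\,\bigl|\{r:\theta_r>\tau\}\bigr|\,d\tau\le\int_m^{\theta^*}s(\tau)\,d\tau.$$

Since $M\ge aI(\theta_r)-h(\theta_r)$ for every $r$, subtracting the last two displays proves (6.4). □

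## Bibliography

1. J. Kivinen and M. K. Warmuth. Using experts for predicting continuous outcomes. In *Computational Learning Theory: EuroCOLT '93*. Oxford University Press, 1994.
2. N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108:212–261, 1994.
3. V. Vovk. A game of prediction with expert advice. *Journal of Computer and System Sciences*, 56:153–173, 1998.
4. N. Cesa-Bianchi, Y. Freund, D. Haussler, D. P. Helmbold, R. E. Schapire and M. K. Warmuth. How to use expert advice. *Journal of the ACM*, 44:427–485, 1997.
5. A. Liu, R. Paes Leme and J. Schneider. Optimal contextual pricing and extensions. In *Proc. SODA*, 2021. arXiv:2003.01703.
6. R. Paes Leme, C. Podimata and J. Schneider. Density-based algorithms for corruption-robust contextual search and convex optimization. arXiv:2206.07528.
7. S. Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.
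8. G. Lugosi, M. G. Markakis and G. Neu. On the hardness of inventory management with censored demand data. arXiv:1710.05739, 2017.
9. P. Gaillard, G. Stoltz and T. van Erven. A second-order bound with excess losses. In *Proc. COLT*, 2014.
10. T. Lattimore and C. Szepesvári. Exploration by optimisation in partial monitoring. In *Proc. COLT*, 2020.
11. T. Lattimore and A. György. Mirror descent and the information ratio. In *Proc. COLT*, 2021.
12. D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17, 2016.
13. N. Cesa-Bianchi, Y. Freund, D. P. Helmbold and M. K. Warmuth. On-line prediction and conversion strategies. *Machine Learning*, 25:71–110, 1996.
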